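# THE UNIVERSALITY OF THE SLATER CONSTRAINT QUALIFICATION IN SEMIALGEBRAIC CONIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION, NOTATION

Kuhn and Tucker [10] characterized the solutions of a concave program as saddle points, subject to a constraint qualification. Slater [17] supplied the qualification which has been standard ever since: some point satisfies the constraints strictly. Hurwicz [9] and Moore [12] developed the theory for vector maximands and constraints $g(x)\in Y$, where $Y$ is a convex cone. Moore observed that Slater's condition demands more than a saddle point requires, but he doubted that a weaker condition could share its operational properties [12, Sec. III].

Conditions which are both necessary and sufficient have since been obtained, by facial reduction [6] and, for semidefinite constraints, by Pataki [14]. The usual way to test them is to solve an auxiliary program exactly, build the coefficients of another program from its possibly irrational solution, and continue. This looks far more powerful than a search for one Slater point. The unknowns of one program multiply those of the next, so the joint problem is not convex.

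We shall show that, for a wide class of cones, it is no more powerful. Call a condition *operational* if it can be decided by polynomially many exact arithmetic operations, comparisons, and exact solutions of conic programs. Our results fall under two heads.

1.) Any such procedure can be replaced by a single convex system (Sec. II). For semidefinite programs and arbitrary real data $a$, every operational condition is equivalent to the feasibility of one system of linear matrix inequalities of polynomial size. The data enter only its constant term, which is affine in $a$ and $\|a\|^2$ (Theorem 1). For rational data, and any family of cones with short semialgebraic descriptions (Definition 2), every operational condition is equivalent to *Slater's condition* for one integer system, constructed in polynomial time (Theorem 2).

2.) For semidefinite constraints with rational data, the weakest possible constraint qualification and Slater's can therefore be converted into one another in polynomial time, and no qualification between them is easier to test (Sec. III). For these constraints, and with this reading of "operational," Moore's question is answered.

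The closest earlier result is Ramana's [15]: the infeasibility of one linear matrix inequality is equivalent to the feasibility of another of polynomial size. Theorem 1, which uses his duality theorem, extends this from the negation of one test to arbitrary polynomial-time procedures. Tarasov and Vyalyi [18] reduced the comparison of numbers given by arithmetic circuits (see [1]) to semidefinite feasibility, and Bodirsky, Loho and Skomra [5] did the same for simple stochastic games. The prototype of such reductions is the simulation of Boolean computation by linear programs [8]. Lourenço, Muramatsu and Tsuchiya [11] solve any semidefinite program through a sequence of programs satisfying Slater's condition, whose real coefficients depend on earlier solutions. To our knowledge, the collapse of such a dependent sequence into one program is new.

We do not show that any of these problems can be decided in polynomial time, and we claim nothing for concave functions which are not semialgebraic.

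Our notation follows [12]. Thus $E_m$ is Euclidean space, with origin $\theta$ and unit vectors $e^i$, and $Y^*$ is the conjugate cone of $Y$. We write $a_+=\max(a,0)$. For matrices, $A\bullet B=\operatorname{tr}A^TB$, and $A\succeq0$ means that $A$ is symmetric and positive semidefinite. We set

$$Q=\{\langle a,b,c\rangle\in E_3\mid a\ge0,\ b\ge0,\ ab\ge c^2\}.$$

**DEFINITION 1:** Let $Y$ be a closed convex cone. A SOLUTION of $\pi=\langle f,g,X,Y\rangle$ is a Pareto maximizer of $f$ subject to $x\in X$, $g(x)\in Y$. A GENERALIZED NON-DEGENERATE SADDLE POINT (GNSP) exists at a feasible $\bar x$ if there are $v\ge\theta$, $v\ne\theta$, and $w\in Y^*$ such that $w\cdot g(\bar x)=0$ and $\bar x$ maximizes $v\cdot f+w\cdot g$ on $X$. The saddle point is PROPER (a GPSP) if every $v_i>0$.

By *Slater's theorem* we mean [12, Theorem 4]: if $X$ is convex, $f$ is concave, $g$ is $Y$-concave (for instance, affine), and

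$$CQ_S:\quad g(x^*)\in\operatorname{int}(Y)\ \text{ for some }x^*\in X,$$

then a GNSP exists at every solution. We call $x^*$ a Slater point.

**DEFINITION 2:** A CATALOGUE $\mathcal K$ is a sequence $K_1,K_2,\dots$ of closed, pointed convex cones with non-empty interiors, such that a prenex first-order formula over the reals defining $K_\nu$ can be written in time polynomial in $\nu$. The formulas have integer coefficients, and a number of quantifier blocks bounded independently of $\nu$. A $\mathcal K$-CONE is a finite product of factors $K_\nu$, $K_\nu^*$, $Q$, $Q^*$ and $E_1^+$. A $\mathcal K$-SYSTEM is a constraint $Gx+b\in Y$, where $Y$ is a $\mathcal K$-cone and $x$ ranges over $E_m$. It is an INTEGER system if $G$ and $b$ are integral.[^1]

The semidefinite cones, the Lorentz cones and the copositive cones each form a catalogue. For the first of these, the $\mathcal K$-systems are just the systems of linear matrix inequalities.[^2]

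**DEFINITION 3:** A CALL takes a $\mathcal K$-cone $Y$ and real arrays $c,G,b$, and returns $\langle\tau,x^\circ,\tau',\alpha\rangle$. Let $F=\{x\mid Gx+b\in Y\}$.

1.) If $F\ne\emptyset$, then $\tau=1$ and $x^\circ$ is the point of $F$ of least Euclidean norm. Otherwise both are zero.

2.) If $F\neq\emptyset$ and $\sup_F c\cdot x$ is finite, then $\tau'=1$ and $\alpha$ is this supremum. Otherwise both are zero.

No constraint qualification is assumed. A second call finds an optimal point, if one exists.

**DEFINITION 4:** A PROCEDURE is a machine in the sense of [4], without real constants, which may also make calls. A property of binary strings, or of real vectors, is OPERATIONAL (for $\mathcal K$) if a procedure decides it in a number of steps polynomial in the number of entries of the input.

**DEFINITION 5:** A SCHEME is a finite list of instructions, each producing new numbers from the inputs and earlier numbers. An instruction is the constant 1, a sum, a difference, a product, or a call with a specified cone. Some of the numbers are designated as outputs. The size of a scheme is the length of its description.

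Sign tests and quotients are special calls. A polynomial-time procedure can be unrolled, in polynomial time, into a scheme for each input length (Appendix 1). It therefore suffices to treat schemes.

## II. THE PRINCIPAL THEOREMS

Our first theorem is exact, and holds for all real data.

**THEOREM 1:**

If:

1.) $\mathcal K$ is the semidefinite catalogue,

2.) $S$ is a scheme with inputs $a\in E_r$ and outputs $\varphi(a)$;

then one can construct from $S$, in polynomial time, an integer system of linear matrix inequalities in variables $\langle a,q,y,u\rangle$ such that, whenever $q=\|a\|^2$,

$$\text{the system is solvable for }u\iff y=\varphi(a).$$

The function $\varphi$ need not even be continuous. This does not conflict with convexity, since the average of two such solutions with different $a$ has $q>\|a\|^2$.

The method is to carry along the square of every number computed. A number whose square is available can serve as a coefficient in later constraints (Lemma 2), and the squares of new numbers can be had without repeating the earlier computation (Lemma 3). We first quote the duality theorem of [15].

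**LEMMA 1 (RAMANA):** Let $A_0,\dots,A_m$ be symmetric matrices, and suppose that the problem of maximizing $c\cdot x$ subject to $A_0+\sum x_iA_i\succeq0$ is feasible, with supremum $\alpha$. Its *extended dual* is to minimize $A_0\bullet(U+W_m)$ subject to

$$U\succeq0,\qquad W_0=0,\qquad A_i\bullet(U+W_m)=-c_i\quad(1\le i\le m),$$

$$A_i\bullet(U_j+W_{j-1})=0,\qquad\begin{pmatrix}I&W_j^T\\W_j&U_j\end{pmatrix}\succeq0\qquad(0\le i\le m,\ 1\le j\le m).$$

The extended dual is feasible if and only if $\alpha$ is finite, and it then attains its minimum, which equals $\alpha$.

**LEMMA 2:** If $h=a^2$, then

$$\begin{pmatrix}1&a&u\\a&h&t\\u&t&s\end{pmatrix}\succeq0\tag{1}$$

holds for some $s$ if and only if $t=au$.

**PROOF:** The quadratic form vanishes at $\langle a,-1,0\rangle$. If (1) holds, this vector lies in the kernel, and the third row gives $t=au$. Conversely, if $t=au$, the choice $s=u^2$ makes the matrix the outer square of $\langle1,a,u\rangle$. Q.E.D.

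By a *template* we mean a system of linear equations and linear matrix inequalities whose coefficients and constant terms are integer affine functions of certain *arguments*. At given arguments, the template *determines* $y\in E_k$ if it is solvable and every solution has $y$ as its first $k$ coordinates.

**LEMMA 3:** From a template $T$ and a number $k$ one can construct in polynomial time a template $T'$ which determines $\langle y,y_1^2,\dots,y_k^2\rangle$ whenever $T$ determines $y\in E_k$.

**PROOF:** Let $T(\lambda)$ be $T$ with its constant terms multiplied by a new variable $\lambda$. This is again a template, and for $\lambda>0$ its solutions are $\lambda$ times those of $T$.

Take one copy of $T$, whose first variables are then $y_1,\dots,y_k$. For each $i$ add variables $\lambda_i\ge1$ and $\lambda_i'=\lambda_i+y_i\ge1$, and copies of $T(\lambda_i)$ and $T(\lambda_i')$ in fresh variables. This system is solvable. In every solution the $i$-th variables of the two copies equal $\lambda_iy_i$ and $(\lambda_i+y_i)y_i$. Their difference, to which we equate one more variable, is $y_i^2$. Q.E.D.

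**PROOF OF THEOREM 1:**

i.) Constants, sums and differences are determined by single equations. A product $aa'$ is determined by $u=a'$, $y=au$.

Next, consider a semidefinite program whose data are integer affine functions of the arguments. Form the template consisting of its constraints, those of its extended dual, and the equality of the two objectives. If the program attains its optimum, then by Lemma 1 the solutions of this template project exactly onto its optimal points. Hence the template determines any coordinates which are the same at all optimal points.

A call can be broken into products and four programs of this kind.

a.) The number $\tau$ is the maximum of $t$ subject to $Gx+tb\in Y$, $0\le t\le1$.

b.) The point $x^\circ$ is the unique optimal $x$ in the problem of minimizing $t$ subject to $Gx+\tau b\in Y$ and $\begin{pmatrix}I&x\\x^T&t\end{pmatrix}\succeq0$.

c.) The problem of maximizing $c\cdot x$ subject to $Gx+\tau b\in Y$ is feasible. Apply (a) to the constraints of its extended dual, obtaining $\tau''$. By Lemma 1, $\tau'=\tau\tau''$.

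d.) The problem of maximizing $\tau'c\cdot x$ subject to $Gx+\tau b\in Y$ has the finite supremum $\alpha$. So $\alpha$ is the attained minimum of its extended dual, whose objective we equate to a variable.

After a polynomial enlargement of $S$, therefore, each instruction has a template which determines its results at the arguments that actually occur. By Lemma 3 we may suppose that it determines their squares as well. The size of this template is polynomial in that of the one instruction.

ii.) To every number of the scheme assign a variable and a *companion* variable. For the inputs $a_i$, with companions $h_i$, impose

$$\langle1,h_i,a_i\rangle\in Q,\qquad\textstyle\sum_ih_i=q.$$

When $q=\|a\|^2$, these hold exactly when $h_i=a_i^2$ for all $i$.

Now write down the template of each instruction, with fresh auxiliary variables. Identify its arguments, its results and their squares with the corresponding variables and companions. The only nonlinear terms are products of an argument and a variable of the template. Replace each such product by a new variable $t$, and add the inequality (1), with $h$ the companion of that argument. We obtain an integer system of linear matrix inequalities of polynomial size.

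Suppose the constraints preceding some instruction are solvable, and force the earlier numbers to their true values and their companions to the squares. By Lemma 2, the constraints of this instruction are then equivalent to its template at the true arguments. So they too are solvable, and they force the correct results and companions. The theorem follows by induction. Q.E.D.

**COROLLARY:** A property $P$ of real vectors is operational for the semidefinite catalogue if and only if one can construct, in time polynomial in $r$, an integer system of linear matrix inequalities in $\langle a,q,u\rangle$ such that $a\in E_r$ has the property $P$ exactly when the system is solvable with $q=\|a\|^2$.

**PROOF:** If $P$ is operational, apply Theorem 1 to a scheme for its indicator, and add the equation $y=1$. The converse takes one call. Q.E.D.

We cannot replace feasibility by Slater's condition in this corollary, since the latter holds on an open set of data. For discrete data we can, and the cones may then be much more general.

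**THEOREM 2:**

If:

1.) $\mathcal K$ is any fixed catalogue,

2.) $S$ is a scheme without inputs, whose output $\sigma$ is 0 or 1;

then an ordinary Turing machine can construct from $S$, in polynomial time, an integer $\mathcal K$-system $Gx+b\in Y$ such that:

a.) if $\sigma=1$, the system satisfies $CQ_S$;

b.) if $\sigma=0$, then $Gx+tb\in Y$ and $t\ge0$ hold only for $\langle x,t\rangle=\theta$.

In case (b) the system is infeasible. By compactness of the unit sphere, so are all nearby systems (compare the stable infeasibility of [13]). Thus the one test is well posed in either case, however degenerate the calls of $S$ may be.[^3]

Lemma 1 is not available for a general catalogue, and the proof takes another route. We approximate $S$ by a continuous computation, and exhibit that computation as the lexicographic solution of one concave vector problem. We approximate this solution by means of positive weights, in the spirit of Arrow, Barankin and Blackwell [2]. Finally we give the small parameters explicit values.

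Let $\varepsilon=\langle\varepsilon_1,\dots,\varepsilon_k\rangle$ be positive parameters. A statement holds *eventually* if it holds for all sufficiently small $\varepsilon_k$, then for all sufficiently small $\varepsilon_{k-1}$, and so on down to $\varepsilon_1$, each threshold depending on the values already chosen. Finitely many statements which hold eventually do so jointly, and hence hold at some common point. A *monomial* is an integer times a product of parameters and their reciprocals.

A *continuous scheme* has four kinds of instruction: an affine combination with monomial coefficients, a product, a positive part, and a *penalized call*. The last, for a $\mathcal K$-cone $Y\subseteq E_p$ and a parameter $\eta$, returns the minimizer $\langle x_\eta,y_\eta\rangle$ over $E_m\times Y$ of

$$J_\eta(x,y)=\|Gx+b-y\|_1+p\eta^2\|x\|^2+\eta^4\|y\|^2.\tag{2}$$

This minimizer is unique and locally bounded in $\langle G,b\rangle$, hence continuous. So for fixed $\varepsilon$ a continuous scheme computes a continuous function $\varphi_\varepsilon$. It *approximates* $\varphi$ if, for every $a$,

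$$\lim_{\varepsilon_k\to0}\cdots\lim_{\varepsilon_1\to0}\varphi_\varepsilon(a)=\varphi(a),$$

all the limits existing.

**LEMMA 4:** From a scheme one can construct in polynomial time a continuous scheme which approximates it.

**PROOF:** We use two rules. First, if $\varphi_\varepsilon$ approximates $\varphi$ and $\psi_{\varepsilon'}$ approximates $\psi$, then $\psi_{\varepsilon'}\circ\varphi_\varepsilon$ approximates $\psi\circ\varphi$, with the parameters in the order $\langle\varepsilon,\varepsilon'\rangle$. This follows from the continuity of $\psi_{\varepsilon'}$, and the sizes add. Second, if $\varphi_\varepsilon$ approximates $\varphi$ and $\psi(a)=\lim_{\lambda\to\infty}\varphi(a,\lambda)$, then $\varphi_\varepsilon(a,1/\zeta)$ approximates $\psi$, in the order $\langle\varepsilon,\zeta\rangle$. By the first rule it suffices to approximate one call.

i.) Put

$$r_\eta=\|Gx_\eta+b-y_\eta\|_1,\qquad\chi=(1-\zeta\|x_\eta\|^2-r_\eta/\eta)_+.$$

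A continuous scheme computes $\langle\chi,\chi x_\eta\rangle$. We claim that it approximates $\langle\tau,x^\circ\rangle$, in the order $\langle\eta,\zeta\rangle$.

If $F\ne\emptyset$, comparison with $\langle x^\circ,Gx^\circ+b\rangle$ in (2) gives $r_\eta=O(\eta^2)$ and $\limsup\|x_\eta\|\le\|x^\circ\|$. Every cluster point of $x_\eta$ is thus feasible and equals $x^\circ$. Hence $\chi\to(1-\zeta\|x^\circ\|^2)_+$ as $\eta\to0$, and this tends to 1 as $\zeta\to0$.

If $F=\emptyset$, the distance from $Gx+b$ to $Y$ has a positive minimum on the ball $\zeta\|x\|^2\le1$. Hence, for fixed $\zeta$, we have $\chi=0$ for all small $\eta$.

ii.) By (i), sign tests and quotients can be approximated. So can $x_\lambda$, defined as the point of $F$ nearest to $\lambda c$, or as $\theta$ if $F=\emptyset$; we need only translate the origin. If $F\neq\emptyset$ and $\lambda>0$, then $x_\lambda$ maximizes $c\cdot x-\|x\|^2/(2\lambda)$ on $F$, so $c\cdot x_\lambda\to\sup_Fc\cdot x$. By the second rule we can approximate

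$$\beta=\lim_{\lambda\to\infty}\frac{c\cdot x_\lambda}{1+|c\cdot x_\lambda|}.$$

Finally, $\tau'=1$ exactly when $\tau=1$ and $\beta<1$, and in that case $\alpha=\beta/(1-|\beta|)$. Q.E.D.

**LEMMA 5:** Under the hypotheses of Theorem 2, one can construct in polynomial time a $\mathcal K$-system, whose coefficients are sums of monomials, which eventually satisfies $CQ_S$ if $\sigma=1$ and is eventually infeasible if $\sigma=0$.

**PROOF:**

i.) Take the continuous scheme of Lemma 4. Introduce a block of variables $z_j$ for the results of its $j$-th instruction, $j=1,\dots,n$, the last block being the output. Let $\bar z$ be the vector of true values, which depends on $\varepsilon$. Eventually $|\bar z_n-\sigma|<1/2$. Fix such an $\varepsilon$.

To the $j$-th instruction we attach a function $\psi_j(z_1,\dots,z_j)$. For $t=\ell$, with $\ell$ affine, we take $|t-\ell|$. For $t=a_+$ and $t=aa'$ we take, respectively,

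$$\max\{t,\,-t,\,2a-t\}=|t-a_+|+a_+,$$

$$\max\{(a+a')^2-2t,\ (a-a')^2+2t\}=2|t-aa'|+a^2+a'^2.$$

For a penalized call, where $G$ has rows $G_i$, we take

$$\sum_{i=1}^p\max_\pm\big\{\|G_i\pm2\eta^2x\|^2\pm4\eta^2(b_i-y_i)\big\}+\|2\eta^3y\|^2=4\eta^2J_\eta(x,y)+\sum_{i=1}^p\|G_i\|^2,$$

the two signs in each term being chosen together.

The left-hand sides show that each $\psi_j$ is convex in *all* its variables jointly, including the entries of $G$ and $b$. The right-hand sides show that, when the earlier blocks have their true values, $\psi_j$ has the unique minimizer $\bar z_j$. Here $y$ is confined to its cone.

ii.) Let $Z$ be the set of $z$ with $\|z\|_\infty\le1/\rho$ and each $y$ in its cone. Take $\rho<1$ so small that $\bar z\in Z$. Put $Z_0=Z$ and

$$Z_j=\{z\in Z\mid z_1=\bar z_1,\dots,z_j=\bar z_j\}.$$

Then $Z_j$ is the set of minimizers of $\psi_j$ on $Z_{j-1}$. Define

$$\Psi_n=\psi_n,\qquad\Psi_j=\psi_j+\delta_j\Psi_{j+1},\qquad V=\{z\mid|z_n-\sigma|<1/2\}.$$

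The minimizer of $\Psi_n$ on $Z_{n-1}$ lies in $V$. Suppose that all minimizers of $\Psi_{j+1}$ on $Z_j$ do. A minimizer $z$ of $\Psi_j$ on $Z_{j-1}$ satisfies

$$\Psi_{j+1}(z)\le\min_{Z_j}\Psi_{j+1},\qquad\psi_j(z)\le\min_{Z_{j-1}}\psi_j+O(\delta_j).$$

As $\delta_j\to0$, every cluster point of such minimizers therefore minimizes $\Psi_{j+1}$ on $Z_j$. Since $Z$ is compact and $V$ is open, they all lie in $V$ for small $\delta_j$. By descending induction, all minimizers of $\Psi_1$ on $Z$ lie in $V$, eventually in $\langle\delta_1,\dots,\delta_{n-1},\rho,\varepsilon\rangle$.

Let $\alpha_1$ and $\alpha_0$ be the minima of $\Psi_1$ on the parts of $Z$ where $z_n\ge1/2$ and $z_n\le1/2$, respectively. We have shown that eventually

$$\alpha_\sigma<\alpha_{1-\sigma}.\tag{3}$$

iii.) In the left-hand sides above, bound each square $\ell^2$ by a new variable $s$, through $\langle s,1,\ell\rangle\in Q$, and bound each maximum by a new variable. This gives

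$$\alpha_i=\min\{c\cdot u\mid G^iu+b^i\in Y'\}\qquad(i=0,1),$$

with $Y'$ a $\mathcal K$-cone and coefficients of the required form. Both problems have Slater points. Indeed, take $z_n=i$, the rest of $z$ small with each $y$ interior to its cone, and the new variables large. With a further parameter $\rho'$, placed first in the order, our system is

$$G^1u+b^1\in Y',\qquad w\in Y'^*,\qquad-r\le c-(G^0)^Tw\le r,$$

$$c\cdot u+b^0\cdot w+\frac1{\rho'}\sum_lr_l\le0.\tag{4}$$

Suppose $\alpha_0<\alpha_1$. Let $u^0$ solve problem 0, and let $\rho'$ be so small that $\rho'\|u^0\|_\infty\le1$. Since $w\cdot(G^0u^0+b^0)\ge0$, a solution of our system would give

$$\alpha_1\le c\cdot u\le-b^0\cdot w+(c-(G^0)^Tw)\cdot u^0\le c\cdot u^0=\alpha_0.$$

So the system is infeasible.

Suppose $\alpha_1<\alpha_0$. Problem 1 has a Slater point $u$ with $c\cdot u<\alpha_0$. Slater's theorem, applied to problem 0, gives $w\in Y'^*$ with $(G^0)^Tw=c$ and $b^0\cdot w=-\alpha_0$. Then (4) is strict with $r=\theta$. Moving $w$ slightly into $\operatorname{int}(Y'^*)$ and raising $r$ slightly, we obtain a Slater point.

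The lemma now follows from (3). Q.E.D.

The next two lemmas adapt known devices. The replacement of infinitesimals by doubly exponentially small numbers is used in [7] and [16]. The repeated squaring in (5) goes back to Khachiyan (see [15]), and related constructions appear in [18] and [5].

**LEMMA 6:** For each $\omega$ there is a polynomial $N(s)$ with the following property. Suppose a statement about $\varepsilon_1,\dots,\varepsilon_k$, $k\le s$, is expressed by a prenex formula of length at most $s$, with integer coefficients and at most $\omega$ quantifier blocks. If it holds eventually, then it holds at the point

$$\varepsilon_j=2^{-D^{k+1-j}},\qquad D=2^{N(s)}.$$

**PROOF:** We use quantifier elimination [3, Theorem 14.16]. Consider a formula with $k$ free variables, blocks of sizes $k_1,\dots,k_\omega$, degrees at most $d\ (\ge2)$, and coefficients of at most $\beta$ bits. It is equivalent to a Boolean combination of sign conditions on integer polynomials of degree $d^{O(k_1)\cdots O(k_\omega)}$, with coefficients of $\beta d^{O(k_1)\cdots O(k_\omega)O(k)}$ bits. For a suitable polynomial $N$, each of these polynomials therefore has degree less than $D$, and the absolute values of its coefficients sum to less than $2^D$.

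The eventual sign of such a polynomial, if it is not zero, is that of the coefficient with the lexicographically least exponent $\langle i_1,\dots,i_k\rangle$. At the stated point,

$$\varepsilon_1^{i_1}\cdots\varepsilon_k^{i_k}=2^{-D(i_1D^{k-1}+\cdots+i_k)}.$$

So this power product exceeds every other one that occurs by a factor of at least $2^D$, and its term decides the sign there also. All the signs at the stated point thus agree with the eventual signs. Q.E.D.

Our algorithm needs only the number $N(s)$; it does not carry out the elimination.

**LEMMA 7:** Let the coefficients of a $\mathcal K$-system be given as sums of terms $\pm2^E$, with the integers $E$ written in binary. One can construct in polynomial time an integer $\mathcal K$-system which satisfies $CQ_S$ if the given system does, and is infeasible if the given system is.

**PROOF:** We make a series of replacements, each of which preserves both properties.

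Replace $g(x)\in Y\subseteq E_p$ by

$$y\pm te^i\in Y,\qquad-t\le p\,(g_i(x)-y_i)\le t\qquad(i=1,\dots,p).$$

In any solution, $g(x)$ lies in the convex hull of the points $y\pm te^i$, and so in $Y$. A Slater point $x$ yields a new one, with $y=g(x)$ and $t>0$ small. The troublesome coefficients now occur only in scalar inequalities.

Substitute for each variable a difference of two non-negative variables. Each scalar inequality takes the form $\sum_l2^{E_l}a_l\le\sum_h2^{E'_h}a_h'$, where each $a_l$ and $a_h'$ is a non-negative variable or 1. Replace it by

$$\textstyle\sum_ls_l\le\sum_ht_h,\qquad t_h\ge0,\qquad2^{E_l}a_l\le s_l,\qquad2^{-E'_h}t_h\le a_h'.$$

Using the binary digits of the exponents, and intermediate non-negative variables, break the last two kinds into chains of inequalities $\gamma^{2^N}a\le a'$. Here $\gamma$ is 2 or $1/2$, $a\ge0$, and $N$ is at most the length of the exponent. Replace each of these by

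$$\gamma a\le c_0,\qquad\langle a,c_{i+1},c_i\rangle\in Q\quad(0\le i<N),\qquad c_N\le a'.\tag{5}$$

If $a>0$, then (5) gives $c_i\ge\gamma^{2^i}a$ by induction. If $a=0$, it gives $a'\ge0$. So (5) implies the inequality it replaces. Conversely, at a Slater point $0<\gamma^{2^N}a<a'$, and (5) can be satisfied strictly by taking $c_0,c_1,\dots$ in turn slightly above their lower bounds. Clearing the denominator 2 completes the construction. Q.E.D.

**PROOF OF THEOREM 2:**

Take the system of Lemma 5. That it has a Slater point, and that it is infeasible, are statements about the parameters. Each is expressed by a prenex formula of polynomial length with a bounded number of blocks. Indeed, conjugate cones and interiors cost a bounded number of extra blocks, and the formulas for the factors of a product can share one prefix.

By Lemma 6, the conclusion of Lemma 5 holds at an explicit point. Its coordinates are powers of 2 whose exponents have polynomially many bits. Lemma 7 then gives an integer system, in variables $x$ say, which satisfies $CQ_S$ if $\sigma=1$ and is infeasible if $\sigma=0$.

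It remains to secure (b). If $\sigma=1$, the statement that this system has a Slater point with $\|x\|_\infty<1/\varepsilon$ holds eventually. By Lemma 6 it holds at $\varepsilon=2^{-2^N}$, for a known $N\ge1$ of polynomial size. Append the constraints $-a\le x_i\le a$, together with (5) for $\gamma=1/2$ and $a'=1$. Then (a) still holds.

Let $\sigma=0$, and multiply all constant terms by $t\ge0$. Infeasibility forces $t=0$. Then $c_N\le0$, and (5) gives in turn $c_N=\dots=c_0=0$, $a=0$ and $x=\theta$. Q.E.D.

## III. CONSTRAINT QUALIFICATIONS AND THE COST OF VERIFYING THEM

Let $g(x)=Gx+b$ on $E_m$, $m\ge1$, and let $F=\{x\mid g(x)\in Y\}$. We call the system *regular* if $F\ne\emptyset$ and, for every concave vector function $f$ on $E_m$, a GNSP exists at every solution of $\langle f,g,E_m,Y\rangle$. Regularity is the weakest possible constraint qualification for these problems. It can fail although $g$ is affine (Appendix 2).

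For semidefinite constraints, the next lemma shows that it can be verified, like Slater's condition, by exhibiting a solution of an explicit convex system. The lemma is essentially Pataki's characterization [14], put in a form which requires no change of basis.

**LEMMA 8:**

If:

1.) $Y$ is a product of semidefinite cones,

2.) $G$ and $b$ are real;

then the system is regular if and only if it satisfies

$CQ_W$: for each $i=1,\dots,m$ there are $x,d\in E_m$, $t\ge1$ and $w,w'\in Y^*$ with

$$G(x\pm d)+tb\in Y,\qquad G^T(w+w')=\theta,\qquad b\cdot(w+w')=0,\qquad d+G^Tw=e^i.$$

**PROOF:** Both conditions imply $F\ne\emptyset$, which we assume. Let $L$ be the linear span of $F-F$.

The vectors $d$ allowed by the first constraint are exactly those of $L$. Indeed, that constraint says $(x\pm d)/t\in F$; and for $d\in L$ we may take $x/t$ in the relative interior of $F$, with $t$ large.

The vectors $G^Tw$ allowed by the second and third constraints form a subspace $C$. For such a pair, $w\cdot g$ and $w'\cdot g$ are non-negative on $F$ and have sum zero. So $w\cdot g$ vanishes on $F$, and $C\subseteq L^\perp$. Hence $CQ_W$ says that $C=L^\perp$, or equivalently:

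$$\text{every affine function vanishing on }F\text{ equals }w\cdot g\text{ for some }w\in Y^*.\tag{6}$$

i.) Suppose the system is regular, and let $h$ be affine and zero on $F$. Any $\bar x\in F$ maximizes $-h$ on $F$. So for some $w\in Y^*$ the affine function $-h+w\cdot g$ has a global maximum of zero at $\bar x$. It then vanishes identically, which proves (6).

ii.) Suppose (6) holds, and let $\bar x$ be a solution for $f$. Regard the values of $g$ as block-diagonal matrices. Choose $x^*\in F$ with $g(x^*)$ of greatest rank, and let $P$ be the orthogonal projector onto its range. For $x\in F$ the range of $g(x)$ lies in that of $P$, since otherwise the midpoint of $x$ and $x^*$ would give a greater rank.

Thus $g$ maps the affine hull $X$ of $F$ into $H=\{M\mid M=PMP\}$, and $g(x^*)$ is interior to $Y\cap H$ in $H$. Apply Slater's theorem to $\langle f,g,X,Y\cap H\rangle$ in the space $H$, obtaining $v$ and a linear functional $\lambda$ on $H$ which is non-negative on $Y\cap H$. (If $H=\{0\}$, use the trivial constraint $1\ge0$, and take $\lambda=0$.) The functional $M\mapsto\lambda(PMP)$ is an element $w$ of $Y^*$. It satisfies $w\cdot g(\bar x)=0$, and $\bar x$ maximizes $v\cdot f+w\cdot g$ on $X$.

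This function is finite and concave on $E_m$, so it has a supergradient $c\in L^\perp$ at $\bar x$. By (6), $-c\cdot(x-\bar x)=w'\cdot g(x)$ for some $w'\in Y^*$. Then $\langle\bar x,v,w+w'\rangle$ is a GNSP. Q.E.D.

We say that one property of binary strings *reduces* to another if a map computable in ordinary polynomial time carries the strings having the first property, and only those, to strings having the second. Rational data are made integral by clearing denominators.

**THEOREM 3:**

If:

1.) $\mathcal K$ is any fixed catalogue,

2.) $P$ is a property of binary strings;

then the following are equivalent:

a.) $P$ is operational,

b.) $P$ reduces to $CQ_S$ for integer $\mathcal K$-systems,

c.) $P$ reduces to the feasibility of integer $\mathcal K$-systems.

Moreover, such a $P$ reduces to every condition on integer $\mathcal K$-systems which is implied by $CQ_S$ and implies regularity.

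**PROOF:** By Theorem 2, (a) implies (b) and (c). Feasibility is decided by one call. So is $CQ_S$, which holds exactly when there are $x$ and $t\ge1$ with $Gx+tb\pm e^i\in Y$ for all $i$. Hence (b) and (c) each imply (a).

For the last assertion, take the system of Theorem 2 and form

$$Gx+tb\in Y,\qquad\langle1,t,s\rangle\in Q.\tag{7}$$

If $\sigma=1$, then (7) has a Slater point with $t=1$, $s=0$. If $\sigma=0$, its only feasible point is the origin, which therefore maximizes $s$. A GNSP there would restrict, on the line $x=\theta$, $t=0$, to a GNSP for the example of Appendix 2, and that example has none. So (7) is not regular. Q.E.D.

**COROLLARY:**

1.) For the semidefinite catalogue, regularity and $CQ_S$ reduce to one another. The same is true for the catalogue consisting of $Q$ alone.

2.) For any catalogue, let $\pi=\langle f,g,E_m,Y\rangle$ have integer affine $f$ and $g$, with $Y$ a $\mathcal K$-cone, and let $\bar x$ be rational. Each of the properties "$\bar x$ is a solution," "a GNSP exists at $\bar x$" and "a GPSP exists at $\bar x$" reduces to $CQ_S$, and $CQ_S$ reduces to each.

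3.) For any catalogue, if $CQ_S$ for integer systems is in P, then so is every operational property of binary strings. If it is in NP, then every such property is in NP $\cap$ coNP.

**PROOF:** By Lemma 8, regularity is operational in the two cases of (1), so Theorem 3 applies. Statement (3) follows from Theorem 3, since the negation of an operational property is operational.

The properties in (2) are operational. A feasible $\bar x$ is a solution exactly when the supremum of $\sum_i(f_i(x)-f_i(\bar x))$, over feasible $x$ with $f(x)\ge f(\bar x)$, is zero. The saddle point conditions at $\bar x$ form a $\mathcal K$-system in $\langle v,w\rangle$, once we normalize by $\sum v_i=1$ for a GNSP, or by $v_i\ge1$ for a GPSP.

For the converse, apply Theorem 2 to the negation of $CQ_S$, and maximize $t$ subject to $Gx+tb\in Y$, $t\ge0$. If $\sigma=1$, the origin is not a solution, and so has no saddle point of either kind. If $\sigma=0$, the origin is the only feasible point. The gradients of the functions $w\cdot(Gx+tb)+\lambda t$, with $w\in Y^*$ and $\lambda\ge0$, then form a convex cone whose conjugate is $\{\theta\}$. This cone is the whole space, so one of these functions equals $-t$, and a GPSP exists at the origin. Q.E.D.

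## REFERENCES

[1] Allender, E., P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen: "On the Complexity of Numerical Analysis," *SIAM Journal on Computing*; 38; 2009; 1987-2006.

[2] Arrow, K. J., E. W. Barankin and D. Blackwell: "Admissible Points of Convex Sets," in *Contributions to the Theory of Games*, Vol. II. Princeton University Press, 1953.

[3] Basu, S., R. Pollack and M.-F. Roy: *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[4] Blum, L., F. Cucker, M. Shub and S. Smale: *Complexity and Real Computation*. Springer, 1998.

[5] Bodirsky, M., G. Loho and M. Skomra: "Reducing Stochastic Games to Semidefinite Programming," *Proceedings of ICALP*; 2025.

[6] Borwein, J. M., and H. Wolkowicz: "Regularizing the Abstract Convex Program," *Journal of Mathematical Analysis and Applications*; 83; 1981; 495-530.

[7] Bürgisser, P., and F. Cucker: "Exotic Quantifiers, Complexity Classes, and Complete Problems," *Foundations of Computational Mathematics*; 9; 2009; 135-170.

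[8] Dobkin, D., R. J. Lipton and S. Reiss: "Linear Programming is Log-Space Hard for P," *Information Processing Letters*; 8; 1979; 96-97.

[9] Hurwicz, L.: "Programming in Linear Spaces," in Arrow, Hurwicz and Uzawa, eds.: *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

[10] Kuhn, H. W., and A. W. Tucker: "Nonlinear Programming," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*. University of California Press, 1951.

[11] Lourenço, B. F., M. Muramatsu and T. Tsuchiya: "Solving SDP Completely with an Interior Point Oracle," *Optimization Methods and Software*; 36; 2021; 425-471.

[12] Moore, J. C.: "Some Extensions of the Kuhn-Tucker Results in Concave Programming," Research Center, School of Business and Public Administration, University of Missouri; August 14, 1967.

[13] Naldi, S., and R. Sinn: "Conic Programming: Infeasibility Certificates and Projective Geometry," arXiv:1810.11792.

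[14] Pataki, G.: "Bad Semidefinite Programs: They All Look the Same," *SIAM Journal on Optimization*; 27; 2017; 146-172.

[15] Ramana, M. V.: "An Exact Duality Theory for Semidefinite Programming and its Complexity Implications," *Mathematical Programming*; 77; 1997; 129-162.

[16] Schaefer, M., and D. Štefankovič: "Fixed Points, Nash Equilibria, and the Existential Theory of the Reals," *Theory of Computing Systems*; 60; 2017; 172-193.

[17] Slater, M.: "Lagrange Multipliers Revisited," Cowles Commission Discussion Paper, Mathematics 403; 1950.

[18] Tarasov, S. P., and M. N. Vyalyi: "Semidefinite Programming and Arithmetic Circuit Evaluation," *Discrete Applied Mathematics*; 156; 2008; 2070-2078.

## APPENDIX

**1.) PROCEDURES AND SCHEMES.**

The passage from machines to circuits is standard (see [4]); we check that calls do not disturb it. Fix the input length, and let $T$ bound the running time. The procedure must write down the data of each call, so each call has size at most $T$.

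By padding with zeros, we may suppose that every call has $T$ variables and uses the same cone: the product of $T$ copies of each of $Q$, $Q^*$, $E_1^+$, and $K_\nu$, $K_\nu^*$ for $\nu\le T$. An unused factor receives the value $\theta$, which it contains. An unused variable vanishes at the point of least norm and does not affect the supremum. The running time remains polynomial.

A configuration of the machine is now a list of polynomially many real numbers, with its state and addresses coded by zeros and ones. To simulate one step, execute every instruction the machine might execute, and select the actual result by multiplying by the appropriate indicators and adding. The indicator of $a\ge0$ is the number $\tau$ for the system $0\cdot x+a\ge0$. A quotient $a/a'$ is the point $x^\circ$ for the equation $a'x=a$, which is defined even when $a'=0$. So one step is a scheme of polynomial size, and we repeat it polynomially often. A given binary input can be supplied by constants, which yields a scheme without inputs.

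**2.) THE RANK ASSUMPTION IN MOORE'S THEOREMS 3 AND 5.**

Theorem 5 of [12], as printed, would make every feasible affine system regular. It is derived from Theorem 3 of that paper, where $G$ is taken to have full row rank "w.l.o.g." For cones which are not polyhedral, this is a real restriction.

Let $X=E_1$, $f(s)=s$, $g(s)=\langle1,0,s\rangle$ and $Y=Q$. This is a conic form of Slater's example [17]. The only feasible point is $s=0$, and it is interior to $X$. A multiplier $w\in Q^*$ satisfies $4w_1w_2\ge w_3^2$, and $w\cdot g(0)=0$ gives $w_1=0$. Hence $w_3=0$, and the Lagrangian is $vs$, which has a maximum at 0 only if $v=0$. So no GNSP exists.

Theorem 4 of [12], the only result of that paper used in our proofs, is unaffected.

## FOOTNOTES

[^1]: The indices $\nu$, and the exponents in formulas and monomials, are written in unary. An equation is treated as a pair of inequalities. Concave quadratic inequalities can be written as $\mathcal K$-systems by means of $Q$ and auxiliary variables.

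[^2]: We take the entries on and above the diagonal as coordinates. A vector then lies in the conjugate of a semidefinite cone exactly when doubling its diagonal coordinates puts it in that cone. The cones $E_1^+$ and $Q$ are the semidefinite cones of orders 1 and 2.

[^3]: Well posed does not mean well conditioned. The margins in Theorem 2 may be doubly exponentially small, so the theorem is not offered as a numerical method.
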